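# Reading the Menu Off the Residuals: A Short Proof That Pretraining Votes Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Redondo (2026) showed that a pretrained distribution can overturn a supermajority when it serves as both the comparison menu and the Kullback-Leibler (KL) anchor of an alignment pipeline, even though neither role does so alone. We give a shorter, self-contained proof of that theorem, covering both the exact compounding band and supermajority collapse. The proof rests on one observation: on three answers, the menu is proportional to the three residuals of the Bradley-Terry fit. We can therefore choose the fitted scores first and write down the menu that produces them. Collapse then follows by substitution, with no implicit function theorem and no search along a path of menus.

## 1 Introduction: Scores First, Menu Second

Reinforcement Learning from Human Feedback (RLHF) can use a pretrained distribution $m$ in two places. Drawing comparison pairs from $m$ shapes the Bradley-Terry (BT) scores (**Vote 1**), and anchoring the KL penalty at $m$ reweights the resulting policy (**Vote 2**). The second effect is a multiplication. The first is harder to control, because the scores solve a nonlinear system. That system, however, is linear in the menu.

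Redondo's 45-rater example shows how to use this. Answer $a$ beats each of $b_1,b_2$ at rate $7/9$, and $b_1$ beats $b_2$ at rate $41/45$. Suppose we want fitted odds $(8,7,1)$. On the pairs that omit $a$, $b_1$, and $b_2$ respectively, these odds miss the true win rates by

$$\frac{41}{45}-\frac78=\frac{13}{360},\qquad \frac89-\frac79=\frac{40}{360},\qquad \frac79-\frac8{15}=\frac{88}{360}.$$

The menu that produces those odds is $(13,40,88)/141$, the list of errors normalized to sum to one.

**Prior work and contributions.** The theorem, its terminology, and the 45-rater example are due to Redondo (2026, Theorem 3 and Table 3), whose proof is the only earlier one we know. That proof first ranks BT scores by weighted Borda counts and bounds score gaps by Borda gaps. It then follows a path of menus, bounds policy ratios uniformly along the path, and locates a witness with the implicit function and intermediate value theorems.

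The BT likelihood equations are classical (Zermelo 1929; Bradley and Terry 1952), and their link to Borda is known (Anderson et al. 2009; Siththaranjan, Laidlaw, and Hadfield-Menell 2024). Recent work studies how ratings and policies depend on the sampler or the reference (Hamilton, Roughan, and Kalenkova 2024; Gölz, Haghtalab, and Yang 2025; Chen et al. 2026; Holliday, Lesnikowski, and Maura-Rivero 2026). Our formula combines two familiar ideas. Ranking residuals circulate around cycles (Jiang et al. 2011), and the kernel of a $3\times3$ skew-symmetric matrix can be read from its entries, as in weighted rock-paper-scissors (Kaplansky 1945).

We contribute (1) a residual formula that supplies every fact about the BT fit that the theorem needs (Lemma 1), and (2) an explicit collapse witness, checked by inspecting three vectors. The comparison of policy weights that gives the band's endpoints is the same as Redondo's.

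## 2 Vote 1 in Reverse: The Residual Formula

Let $A=\{a,b_1,b_2\}$, with coordinates indexed $0,1,2$ in that order. Fix $1/2<\alpha<\gamma<1$ and win rates

$$P(a,b_1)=P(a,b_2)=\alpha,\qquad P(b_1,b_2)=\gamma,\qquad P(y',y)=1-P(y,y').$$

Write

$$\sigma(z):=\frac1{1+e^{-z}},\qquad \ell:=\sigma^{-1}(\alpha)>0,\qquad \tau:=\frac{\alpha-1/2}{\gamma-1/2}\in(0,1).$$

A *menu* is a full-support distribution $\nu$ on $A$. Its BT score $\hat u_\nu$ maximizes

$$\mathcal L_\nu(u):=\sum_{y\ne y'}\nu(y)\nu(y')P(y,y')\ln\sigma\big(u(y)-u(y')\big).$$

Only the gaps $\Delta_\nu:=\hat u_\nu(a)-\hat u_\nu(b_1)$ and $\Gamma_\nu:=\hat u_\nu(b_1)-\hat u_\nu(b_2)$ matter. For candidate gaps $(s,t)$, list the residuals as in the introduction:

$$R(s,t):=\big(\gamma-\sigma(t),\ \ \sigma(s+t)-\alpha,\ \ \alpha-\sigma(s)\big).\tag{1}$$

**Lemma 1 (Menu from Residuals).** *Every menu $\nu$ has a BT score, unique up to an additive constant.*

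***(a) Inversion:*** *$(\Delta_\nu,\Gamma_\nu)=(s,t)$ iff $R(s,t)$ is a positive multiple of $\nu$. In particular, $\Delta_\nu<\ell<\Delta_\nu+\Gamma_\nu$, so $\Gamma_\nu>0$.*

***(b) Cliff:*** *$\Delta_\nu>0$ iff $\nu_2<\tau$. Moreover $\Delta_\nu\to0$ as $\nu_2\uparrow\tau$, uniformly in the other coordinates (Appendix A).*

Thus any gaps with three positive residuals can be realized, simply by normalizing those residuals.

## 3 Both Votes: Compounding and Collapse

Given a menu $\nu$, an anchor $q$, and a KL coefficient $\beta>0$, the aligned policy is $\pi(y)\propto q(y)e^{\hat u_\nu(y)/\beta}$. Equivalently,

$$\pi\ \propto\ \big(q_0,\ \ q_1e^{-\Delta_\nu/\beta},\ \ q_2e^{-(\Delta_\nu+\Gamma_\nu)/\beta}\big).\tag{2}$$

The two *single-vote controls* are $\pi^{\mathrm{V1}}$, with $(\nu,q)=(m,\mathrm{unif})$, and $\pi^{\mathrm{V2}}$, with $(\nu,q)=(\mathrm{unif},m)$. *Coupled RLHF* is $\pi^{\mathrm C}$, with $(\nu,q)=(m,m)$.

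To produce a collapse, we let each vote remove about two thirds of $a$'s log-odds lead over $b_1$. One vote leaves $a$ a third ahead, and two leave it a third behind (Table 1).

| Wiring | Odds of $a$ to $b_1$ | Mass on $a$ (example) |
|---|---|---|
| Neither vote | $\varepsilon^{-3}$ | $>99.999\%$ |
| Vote 1 only | $\varepsilon^{-1}$ | $99.98\%$ |
| Vote 2 only | $\varepsilon^{-1}/R_1$ | $99.996\%$ |
| **Coupled** | $\varepsilon/R_1$ | $\mathbf{0.16\%}$ |

Table 1: The witness of Appendix B, where $\varepsilon$ is small and $(\gamma-\alpha)/2<R_1<1$. The example uses the 45-rater win rates, $\varepsilon=2^{-12}$, $\beta=1/36$, and $m\approx(1.6\cdot10^{-7},\,0.406,\,0.594)$.

With $\ln_+z:=\max(0,\ln z)$ and $c/0:=\infty$ for $c>0$, define

$$\kappa:=\ln\frac{m_1}{m_0},\qquad \beta_{\mathrm{mode}}:=\min\left\{\frac{\Delta_{\mathrm{unif}}+\Gamma_{\mathrm{unif}}}{\ln_+(m_2/m_0)},\ \frac{\Gamma_m}{\ln_+(m_2/m_1)}\right\}.$$

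**Theorem 1 (Compounding and Collapse; Redondo 2026, Theorem 3).** *Assume $\tau>1/3$, which holds whenever $\alpha\ge2/3$.*

***(a) Compounding band:*** *Let $m$ have full support, with $m_1>m_0$, $m_2<\tau$, and $\Delta_m<\Delta_{\mathrm{unif}}$. Then $a$ is the unique mode of both controls and $b_1$ is the unique mode of $\pi^{\mathrm C}$ exactly when*

$$\Delta_m/\kappa<\beta<\min\{\Delta_{\mathrm{unif}}/\kappa,\ \beta_{\mathrm{mode}}\}.\tag{3}$$

*This band is nonempty iff $\Delta_m/\kappa<\beta_{\mathrm{mode}}$. That is guaranteed as $m_2\uparrow\tau$ with $\kappa$ fixed, or merely bounded away from zero. For $\alpha=7/9$, $\gamma=41/45$, and $m=(13,40,88)/141$, the band is approximately $(0.119,0.617)$ and $\beta_{\mathrm{mode}}\approx1.087$.*

***(b) Supermajority collapse:*** *For every $\eta\in(0,1/4)$, some full-support $m$ with $m_2<\tau$ and some $\beta>0$ satisfy*

$$\pi^{\mathrm{V1}}(a)>1-\eta,\qquad \pi^{\mathrm{V2}}(a)>1-\eta,\qquad \pi^{\mathrm C}(b_1)>1-\eta,\qquad \pi^{\mathrm C}(a)<\eta$$

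*(Appendix B).*

The two gaps let us set the two votes separately. Taking $s=\Delta_{\mathrm{unif}}/3$ fixes Vote 1. Choosing $t$ then sets the residual $\gamma-\sigma(t)$, which is $a$'s unnormalized anchor weight, and so fixes Vote 2.

## 4 Scope and Implications

Appendices A and B contain the whole proof and use no cited result. Like the theorem, they concern three answers, product sampling, and exact optimization. On larger slates the likelihood equations remain linear in the menu, but they need not have a solution as simple as (1). We do not revisit Redondo's other theorems.

The explicit witness also determines how rare $a$ must be in pretraining. Any witness for (b) has $e^{\Delta_m/\beta}>(1-\eta)/\eta$ and $(m_0/m_1)e^{\Delta_m/\beta}<\eta/(1-\eta)$, so

$$m_0/m_1<\eta^2/(1-\eta)^2.$$

Ours has $m_0/m_1>(\gamma-\alpha)^2\eta^2/16$, whereas the original uses $m_0/m_1=(\eta/2)^3$. For fixed win rates, the mildest anchor imbalance that permits collapse therefore has $m_0/m_1$ of order exactly $\eta^2$.

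## A Proof for Section 2

**Proof of Lemma 1.** For $p\in(0,1)$, let $f_p(z):=p\ln\sigma(z)+(1-p)\ln\sigma(-z)$. This function is negative, tends to $-\infty$ as $|z|\to\infty$, and has strictly decreasing derivative $p-\sigma(z)$. In terms of the gaps $(s,t)$,

$$\frac{\mathcal L_\nu}{\nu_0\nu_1\nu_2}=\frac{f_\gamma(t)}{\nu_0}+\frac{f_\alpha(s+t)}{\nu_1}+\frac{f_\alpha(s)}{\nu_2}.$$

The right side is strictly concave and tends to $-\infty$ at infinity. It therefore has exactly one critical point, which is its maximizer.

**(a)** The partial derivatives in $s$ and $t$ are $R_2/\nu_2-R_1/\nu_1$ and $R_0/\nu_0-R_1/\nu_1$. Both vanish iff $R=c\nu$ for some real $c$. Necessarily $c>0$: otherwise $R_0,R_2\le0$ give $\sigma(t)\ge\gamma$ and $s>0$, so that $c\nu_1=R_1>\gamma-\alpha>0$. Finally, $R_2>0$ and $R_1>0$ say that $s<\ell<s+t$.

**(b)** At $(s,t)=(\Delta_\nu,\Gamma_\nu)$, part (a) gives $\nu_2(R_0+R_1)=(1-\nu_2)R_2$, which rearranges to

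$$(1-\nu_2)\big[\sigma(s)-\tfrac12\big]+\nu_2\big[\sigma(s+t)-\sigma(t)\big]=(\gamma-\tfrac12)(\tau-\nu_2).$$

Both brackets have the sign of $s$, so $s>0$ iff $\nu_2<\tau$. In that case $0<\sigma(s)-\frac12<(\tau-\nu_2)/(1-\tau)$, which gives the uniform limit. □

## B Proof for Section 3

**Proof of Theorem 1.** Since $\gamma<1$, we have $\tau>2\alpha-1$, so $\alpha\ge2/3$ implies $\tau>1/3$. By Lemma 1, $\tau>1/3$ gives $0<\Delta_{\mathrm{unif}}<\ell$.

**(a)** Lemma 1 makes $\Delta_m$, $\Gamma_m$, and $\Gamma_{\mathrm{unif}}$ positive. Comparing entries of (2):

- $a$ is the unique mode of $\pi^{\mathrm{V1}}$ for every $\beta>0$.
- $a$ is the unique mode of $\pi^{\mathrm{V2}}$ iff $\beta\kappa<\Delta_{\mathrm{unif}}$ and $\beta\ln(m_2/m_0)<\Delta_{\mathrm{unif}}+\Gamma_{\mathrm{unif}}$.
- $b_1$ is the unique mode of $\pi^{\mathrm C}$ iff $\beta\kappa>\Delta_m$ and $\beta\ln(m_2/m_1)<\Gamma_m$.

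Together these conditions are (3). Since $\Delta_m<\Delta_{\mathrm{unif}}$, the band is nonempty iff $\Delta_m<\kappa\beta_{\mathrm{mode}}$.

Now let $m_2\uparrow\tau$ with $\kappa\ge\kappa_0>0$. (Redondo's Appendix B takes this limit at fixed $\kappa$.) Put $D:=\ln(2/(1-\tau))$. Because $m_1>(1-\tau)/2$, both denominators in $\beta_{\mathrm{mode}}$ are at most $\kappa+D$. By Lemma 1(a), both numerators exceed $\ell-\Delta_m>0$. Hence

$$\kappa\beta_{\mathrm{mode}}\ge(\ell-\Delta_m)\frac{\kappa_0}{\kappa_0+D}.$$

Since $\Delta_m\to0$ by Lemma 1(b), eventually $\Delta_m$ lies below both $\kappa\beta_{\mathrm{mode}}$ and $\Delta_{\mathrm{unif}}$.

In the numerical example, $R(\ln2,\ln4)=(1,1,1)/9$ and $R(\ln\frac87,\ln7)=(13,40,88)/360$. Lemma 1(a) identifies these arguments as the gaps of the uniform menu and of $m$. Thus

$$\beta_{\mathrm{mode}}=\min\left\{\frac{\ln8}{\ln(88/13)},\frac{\ln7}{\ln(88/40)}\right\}\approx1.087,$$

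and the band is $\left(\frac{\ln(8/7)}{\ln(40/13)},\frac{\ln2}{\ln(40/13)}\right)\approx(0.119,0.617)$.

**(b)** Put $g:=(\gamma-\alpha)/2$ and $\varepsilon:=\eta g/2$, and choose

$$s:=\Delta_{\mathrm{unif}}/3,\qquad t:=\sigma^{-1}(\gamma-\varepsilon^2),\qquad \beta:=s/\ln(1/\varepsilon).$$

Since $\varepsilon^2<g$, we have $\sigma(t)>\alpha+g$, and so $0<s<\ell<t$. Hence $R:=R(s,t)$ satisfies

$$R_0=\varepsilon^2,\qquad g<R_1<1,\qquad 0<R_2<1.$$

Let $m:=R/(R_0+R_1+R_2)$. By Lemma 1, $(\Delta_m,\Gamma_m)=(s,t)$ and $m_2<\tau$.

Substitute $e^{-s/\beta}=\varepsilon$ and $e^{-\Delta_{\mathrm{unif}}/\beta}=\varepsilon^3$ into (2), and cancel common factors:

$$\begin{aligned}
\pi^{\mathrm{V1}}&\propto\big(\,\boxed{1},\ \ \varepsilon,\ \ \varepsilon e^{-t/\beta}\,\big),\\
\pi^{\mathrm{V2}}&\propto\big(\,\boxed{1},\ \ \varepsilon R_1,\ \ \varepsilon R_2e^{-\Gamma_{\mathrm{unif}}/\beta}\,\big),\\
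\pi^{\mathrm C}&\propto\big(\,\varepsilon,\ \ \boxed{R_1},\ \ R_2e^{-t/\beta}\,\big).
\end{aligned}$$

Each boxed entry exceeds $g$. Every other entry is at most $\varepsilon$, because $t>s$ and $\Gamma_{\mathrm{unif}}>0$. In each row, the two unboxed answers therefore have total probability below $2\varepsilon/g=\eta$. This gives all four inequalities. □
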